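# A short proof of consistency for mixtures of segmentations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mixture model in which each cluster of curves has its own segmentation of time. Brault, Devijver and Laclau showed that its observed and complete likelihood ratios are asymptotically equivalent, uniformly in the parameter. We give an elementary proof of this theorem, with explicit remainders. The likelihood is kept as a product over curves, and the argument reduces to a union bound over time intervals and the triangle inequality.

**Keywords and phrases:** Mixture model, Segmentation, Complete likelihood, Consistency.

## 1. Introduction

A collection of curves can be heterogeneous in two ways: the individuals fall into groups, and each group changes regime at its own dates. Methods that cluster and segment at the same time were developed by Samé et al. (2011) and Chamroukhi (2016), among others. Brault, Devijver and Laclau (2024) gave an asymptotic theory for a Gaussian model of this kind, with $n$ curves of length $d$ and $K$ clusters. Their main result, Theorem 2, says that the likelihood ratio behaves as if the cluster labels were observed. Two lines of work bear on its proof.

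**Summation over partitions.** The form of the theorem comes from block models (Bickel et al., 2013; Brault, Keribin and Mariadassou, 2020). So does the original proof, which is the only one we know. It expands the likelihood into $K^n$ terms and treats separately the partitions equivalent to, close to and far from the true one. This requires contingency tables for clusters and segments, a profiled expected likelihood, a large deviation bound uniform over partitions, and a count of the partitions at each distance from the truth.

**Grouped panel data.** The closest precedent for our argument is the analysis of least squares clustering by Bonhomme and Manresa (2015). They show that each true group has a fitted profile nearby, use the separation of the groups to turn this matching into a permutation, and then bound misclassification uniformly near the truth. Okui and Wang (2021) extend the approach to group-specific breaks. We borrow this matching idea. Those papers compare least squares estimators, whereas the theorem concerns the mixture likelihood at every parameter. Our control of the noise by its sums over intervals is also classical in segmentation (Yao, 1988).

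**Contributions and organization.** Unlike in a block model, the rows of the data matrix are independent, so the likelihood is a product of $n$ sums of $K$ terms. We never expand this product. Instead we distinguish two kinds of parameters.

- If every true cluster is matched by some component, one term dominates in each sum.
- If some true cluster is not matched, a fixed fraction of the sums are exponentially small.

The proof uses no lemma from the papers above. Its only probabilistic inputs are the Gaussian tail bound and the law of large numbers. It also gives uniformity over a larger parameter set.

Section 2 describes the model. Section 3 states the theorem and derives it from three propositions, and Section 4 concludes. Appendix A completes the proof. Appendix B proves two complements that the theorem does not need: consistency of the estimator, and an extension to multivariate data with unknown variances.

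## 2. The model and the separation of its clusters

**Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $\varphi$ for the standard Gaussian density on $\mathbb R^d$. Time intervals consist of integers. A *jump* of $m\in\mathbb R^d$ is an index $j$ with $m(j)\ne m(j+1)$. True values carry a star. The letters $a,b$ index true clusters, and $k$ indexes the components of a candidate parameter.

### 2.1. A mixture of piecewise constant profiles

The integers $K$ and $L_1,\dots,L_K$ are fixed and known, and $L=\max_kL_k$. Component $k$ has a proportion $\pi_k$, means $\mu_{k0},\dots,\mu_{kL_k}$, and breakpoints
$$0=T_{k0}<T_{k1}<\dots<T_{k,L_k+1}=d.$$
Its *profile* $m_k\in\mathbb R^d$ equals $\mu_{k\ell}$ on the segment $(T_{k\ell},T_{k,\ell+1}]$. We put $\theta=(\pi,\mu)$ and $\psi=(\theta,T)$.

The labels $z_1^\star,\dots,z_n^\star$ are independent with law $\pi^\star$, and we observe
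$$Y_i=m^\star_{z_i^\star}+\varepsilon_i,\qquad 1\le i\le n. \tag{1}$$
The $\varepsilon_i$ are independent $\mathcal N(0,I_d)$ vectors, independent of the labels. The value $\theta^\star$ is fixed, while $T^\star$ varies with $d$. This univariate, unit-variance setting is the one in which the original theorem is stated.

### 2.2. Separation of the clusters

The assumptions on the true parameter keep their original names, with $\tau$ standing for $\tau_{\min}>0$.

- **(ID.1)** Consecutive means differ: $\mu^\star_{a\ell}\ne\mu^\star_{a,\ell+1}$ for $0\le\ell<L_a$.
- **(ID.3.s)** If $a\ne b$ and $L_a=L_b$, then $m_a^\star$ and $m_b^\star$ differ in at least $\tau d$ coordinates.
- **(ID.4.s)** For some $c>0$, every $\pi_a^\star$ exceeds $c$. In particular $c<1$.
- **(C.2)** Every true segment has length greater than $\tau d$.

Let $\Delta$ be the smallest nonzero distance between two true means, with $\Delta=1$ if there is none. Set
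$$\rho=\frac{\Delta\sqrt{\tau d}}{6},\qquad t=\frac{\rho^2}{2}=\frac{\Delta^2\tau}{72}\,d .$$

**Lemma 1 (Separation).** *Assume (ID.1), (ID.3.s) and (C.2). If $m\in\mathbb R^d$ has fewer than $L_a$ jumps, or if $m=m_b^\star$ with $b\neq a$, then $\|m-m_a^\star\|\ge3\rho$.*

## 3. Estimation

### 3.1. Observed and complete likelihoods

The two likelihoods are
$$p(Y;\psi)=\prod_{i=1}^n\sum_{k=1}^K\pi_k\varphi(Y_i-m_k),\qquad p(Y,z^\star;\psi)=\prod_{i=1}^n\pi_{z_i^\star}\varphi(Y_i-m_{z_i^\star}).$$
We abbreviate $p^\star=p(Y,z^\star;\psi^\star)$.

**Definition 1 (Label switching).** For a permutation $\sigma$, let $\psi^\sigma$ be the parameter whose component $a$ is component $\sigma(a)$ of $\psi$. We write $\psi^\sigma\sim\psi$. We call $\sigma$ *admissible* if $L_{\sigma(a)}=L_a$ for all $a$.

Everything below holds whether $\sim$ allows all permutations or only the admissible ones. Keeping one term in each sum gives, for any $\sigma$,
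$$p(Y,z^\star;\psi^\sigma)\le p(Y;\psi). \tag{2}$$

### 3.2. Consistency

The two remaining assumptions bound the means and fix the asymptotic regime.

- **(C.1)** For some $M>0$, all means, true or candidate, lie in $[-M,M]$.
- **(C.3)** We have $n,d\to\infty$ with $\log(n)/d\to0$.

Let $\Psi$ be the set of all parameters satisfying (C.1). It allows short segments and zero proportions. It therefore contains the set $\Theta\times\mathcal T_{\tau_{\min}}$ of the original statement, in which the candidates are further restricted by the bounds in (C.2) and (ID.4.s).

**Theorem 1** (Brault, Devijver and Laclau, 2024, Theorem 2, with explicit remainders). *In model (1), assume (ID.1), (ID.3.s), (ID.4.s), (C.1), (C.2) and (C.3). Then*
$$\frac{p(Y;\psi)}{p(Y;\psi^\star)}=\max_{\psi'\sim\psi}\frac{p(Y,z^\star;\psi')}{p(Y,z^\star;\psi^\star)}\,[1+o_P(1)]+o_P(1),$$
*uniformly in $\psi\in\Psi$. With probability tending to one, the two remainders are bounded in absolute value, for all $\psi$ at once, by*
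$$\alpha=(1+Ke^{-2t})^n-1\qquad\text{and}\qquad\beta=\Big(\frac Kc\,e^{-ct/2}\Big)^n$$
*respectively.*

Since $t$ is a positive constant times $d$, we have $\beta\to0$. By (C.3), also $\alpha\le\exp(Kne^{-2t})-1\to0$.

The proof rests on a deterministic division of the parameter set.

**Definition 2 (Close and far parameters).** The cost of explaining the true cluster $a$ by component $k$ of $\psi$ is
$$D_{ak}=\tfrac12\|m_k-m_a^\star\|^2+\log(1/\pi_k)\in[0,\infty].$$
A *matching* is a map $\sigma:\{1,\dots,K\}\to\{1,\dots,K\}$ with $D_{a\sigma(a)}\le t$ for all $a$. We call $\psi$ *close* if it has a matching, and *far* otherwise.

Let $n_a=\#\{i:z_i^\star=a\}$, and define
$$U=\sup_{\psi\in\Psi}\max_{i,k}\big|\langle\varepsilon_i,m_k-m^\star_{z_i^\star}\rangle\big|,\qquad \Omega=\Big\{U\le \frac{ct}2,\ \min_an_a\ge cn\Big\}.$$
The next three propositions hold under the assumptions of Theorem 1. Only the first involves probability.

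**Proposition 1 (Noise).** *We have $U=o_P(d)$ and $\mathbb P(\Omega)\to1$.*

**Proposition 2 (Close parameters).** *If $\sigma$ is a matching for $\psi\in\Psi$, then $\sigma$ is an admissible permutation and, on $\Omega$,*
$$p(Y;\psi)\le(1+\alpha)\,p(Y,z^\star;\psi^\sigma).$$

**Proposition 3 (Far parameters).** *On $\Omega$, every far $\psi\in\Psi$ satisfies $p(Y;\psi)\le\beta p^\star$.*

**Proof of Theorem 1.** Work on $\Omega$, and put
$$R=\frac{p(Y;\psi)}{p(Y;\psi^\star)},\qquad\Lambda=\max_{\psi'\sim\psi}\frac{p(Y,z^\star;\psi')}{p^\star}.$$
For large $d$ we have $t\ge\log(1/c)$, so the identity is a matching for $\psi^\star$. Inequality (2) and Propositions 2 and 3 then give, for every $\psi\in\Psi$,
$$\Lambda\le\frac{p(Y;\psi)}{p^\star}\le(1+\alpha)\Lambda+\beta,\qquad 1\le\frac{p(Y;\psi^\star)}{p^\star}\le1+\alpha.$$
Dividing yields $\Lambda/(1+\alpha)\le R\le(1+\alpha)\Lambda+\beta$, hence $|R-\Lambda|\le\alpha\Lambda+\beta$. Equivalently, $R=\Lambda(1+s\alpha)+s\beta$ for some $s\in[-1,1]$. Since $\mathbb P(\Omega)\to1$, the theorem follows. ∎

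The same propositions give Corollary 1 of Brault, Devijver and Laclau (2024).

**Corollary 1.** *Under the assumptions of Theorem 1, let $(\widehat\theta,\widehat T)$ maximize the observed likelihood over $\Psi$, or over $\Theta\times\mathcal T_{\tau_{\min}}$. After an admissible relabelling, $\widehat\theta\to\theta^\star$ in probability and $\mathbb P(\widehat T=T^\star)\to1$.*

### 3.3. Multivariate data and unknown variances

The original paper states without proof that its result extends to the general model. In that model each $Y_{ij}$ has a fixed number $H$ of coordinates. Given the labels, all coordinates are independent Gaussians, with means $\mu_{k\ell h}$ and variances $v_{k\ell h}$ on segment $\ell$ of component $k$.

Let the profile $m_k$ take the value $(\mu_{k\ell h},v_{k\ell h})_{h\le H}\in\mathbb R^{2H}$ on that segment. Read (ID.1), (ID.3.s) and the definition of $\Delta$ in terms of these values.

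**Proposition 4.** *If all true and candidate variances lie in $[1/M,M]$, where $M\geq 1$, then Theorem 1 holds in this model with $t=\rho^2/(4M^2)$.*

## 4. Conclusion

The theorem follows from a comparison of two scales. On each curve, choosing the wrong component costs order $d$ in log-likelihood, while the noise contributes $o_P(d)$ uniformly over curves and parameters. Condition (C.3) lets the resulting exponentially small errors be multiplied over the $n$ curves.

The argument depends on the product form of the likelihood, so it does not replace summation over partitions in block models. Like the original result, it concerns the likelihood and its exact maximizer, and gives no guarantee for the EM algorithm.

## Appendix A: Consistency

### A.1. Proof of Lemma 1: separation

Suppose that $\|m-m_a^\star\|^2<9\rho^2=\tau d\,(\Delta/2)^2$. By (C.2), each segment $\ell$ of cluster $a$ contains a time $j_\ell$ with $|m(j_\ell)-\mu^\star_{a\ell}|<\Delta/2$. By (ID.1), $m(j_\ell)\ne m(j_{\ell+1})$ for $0\le\ell<L_a$. So $m$ has at least $L_a$ jumps, which proves the first claim.

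For the second claim, assume by symmetry that $L_b\le L_a$. If $L_b<L_a$, the first claim applies. If $L_b=L_a$, then (ID.3.s) gives $\|m_a^\star-m_b^\star\|^2\ge\Delta^2\tau d\ge9\rho^2$. ∎

### A.2. Proof of Proposition 1: noise

Let $S$ be the maximum of $|\sum_{j\in I}\varepsilon_{ij}|$ over curves $i$ and intervals $I\subset\{1,\dots,d\}$. There are at most $nd^2$ such sums, each a centred Gaussian with variance at most $d$. For every $\eta>0$, (C.3) gives
$$\mathbb P(S>\eta d)\le2nd^2e^{-\eta^2d/2}\to0.$$
For any $\psi\in\Psi$, the vector $m_k-m_a^\star$ has at most $2L+1$ constant pieces, with values in $[-2M,2M]$. Hence $U\le2M(2L+1)S=o_P(d)$.

Finally, $t$ is proportional to $d$, and $n_a/n\to\pi_a^\star>c$ by the law of large numbers. Thus $\mathbb P(\Omega)\to1$. ∎

### A.3. Proof of Proposition 2: close parameters

Put $r_{ik}=\pi_k\varphi(Y_i-m_k)/\varphi(\varepsilon_i)$. For a curve with $z_i^\star=a$, expanding the square gives $r_{ik}=\exp(-D_{ak}+\langle\varepsilon_i,m_k-m_a^\star\rangle)$. So, for every $\psi\in\Psi$,
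$$e^{-D_{ak}-U}\le r_{ik}\le e^{-D_{ak}+U}. \tag{3}$$

Now let $\sigma$ be a matching. Then $\|m_{\sigma(b)}-m_b^\star\|\le\rho$ for all $b$. For $b\ne a$, Lemma 1 and the triangle inequality give $\|m_{\sigma(b)}-m_a^\star\|\ge2\rho$. Thus
$$D_{a\sigma(a)}\le t,\qquad D_{a\sigma(b)}\ge4t\quad(b\ne a). \tag{4}$$
In particular $\sigma$ is injective, hence a permutation. Since $\|m_{\sigma(a)}-m_a^\star\|<3\rho$, Lemma 1 also gives $L_{\sigma(a)}\ge L_a$ for all $a$. The two sides have the same sum over $a$, so $\sigma$ is admissible.

On $\Omega$ we have $2U\le t$. By (3) and (4), $r_{ik}/r_{i\sigma(z_i^\star)}\le e^{-3t+2U}\le e^{-2t}$ whenever $k\ne\sigma(z_i^\star)$. Therefore
$$\frac{p(Y;\psi)}{p(Y,z^\star;\psi^\sigma)}=\prod_{i=1}^n\Big(1+\sum_{k\ne\sigma(z_i^\star)}\frac{r_{ik}}{r_{i\sigma(z_i^\star)}}\Big)\le(1+Ke^{-2t})^n=1+\alpha.\qquad∎$$

### A.4. Proof of Proposition 3: far parameters

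Since $\psi$ is far, some cluster $a$ has $D_{ak}>t$ for all $k$. By (3), $\sum_kr_{ik}\le Ke^{U-t}$ for the $n_a$ curves of this cluster, and $\sum_kr_{ik}\le Ke^U$ for the others. On $\Omega$,
$$\frac{p(Y;\psi)}{p^\star}=\prod_{i=1}^n\frac{\sum_kr_{ik}}{\pi^\star_{z_i^\star}}\le\Big(\frac{Ke^U}{c}\Big)^ne^{-tn_a}\le\Big(\frac Kc\,e^{ct/2-ct}\Big)^n=\beta.\qquad∎$$

The proof of Theorem 1 is now complete.

## Appendix B: Complements

### B.1. Proof of Corollary 1

We reduce to known labels, then localize the breakpoints and compare them with the true ones. This scheme is standard (Bai and Perron, 1998). For exact recovery of a break shared by many series, see Bai (2010).

The set $\Psi$ is compact, so a maximizer $\widehat\psi$ over $\Psi$ exists. The events used below do not depend on which maximizer is chosen. Work on $\Omega$, with $n,d$ large enough that $\beta<1$.

Since $p(Y;\widehat\psi)\ge p(Y;\psi^\star)\ge p^\star$, Proposition 3 shows that $\widehat\psi$ is close. Relabel it so that its matching is the identity, and write $\mathcal C(\psi)=\log p(Y,z^\star;\psi)$. By (2) and Proposition 2,
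$$\mathcal C(\psi)\le\log p(Y;\widehat\psi)\le\mathcal C(\widehat\psi)+\alpha\qquad\text{for all }\psi\in\Psi. \tag{5}$$

**Means.** Taking $\psi=\psi^\star$ in (5) and using (3) gives
$$\tfrac12\sum_an_a\|\widehat m_a-m_a^\star\|^2\le nU+n\log(1/c)+\alpha.$$
Hence $\|\widehat m_a-m_a^\star\|^2=o_P(d)$ for every $a$.

Fix $0<\eta\le\Delta/8$ and let $w=\lfloor\tau d/3\rfloor$. With probability tending to one, for each $a$, fewer than $w$ times $j$ satisfy $|\widehat m_a(j)-m_a^\star(j)|>\eta$. Call the other times good.

For $1\le\ell\le L_a$, both $(T^\star_{a\ell}-w,T^\star_{a\ell}]$ and $(T^\star_{a\ell},T^\star_{a\ell}+w]$ contain a good time. By (ID.1), $\widehat m_a$ takes different values at these two times. So $(T^\star_{a\ell}-w,T^\star_{a\ell}+w)$ contains an estimated breakpoint. These $L_a$ windows are disjoint and there are $L_a$ estimated breakpoints, so
$$|\widehat T_{a\ell}-T^\star_{a\ell}|<w.$$
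For $0\le\ell\le L_a$, the true and estimated segments of index $\ell$ thus share more than $\tau d-2w\ge w$ times. One of these is good, so $|\widehat\mu_{a\ell}-\mu^\star_{a\ell}|\le\eta$. As $\eta$ is arbitrary, $\widehat\mu\to\mu^\star$ in probability.

**Breakpoints and proportions.** Consider the averages of $\varepsilon_{ij}$ over the curves $i$ of a cluster $a$ and the times $j$ of an interval $(T^\star_{a\ell}-s,T^\star_{a\ell}]$ or $(T^\star_{a\ell},T^\star_{a\ell}+s]$, where $1\le\ell\le L_a$ and $1\le s<w$. Given labels with $\min_an_a\ge cn$, the probability that one of these averages exceeds $\Delta/8$ in absolute value is at most
$$4KL\sum_{s\ge1}e^{-cns\Delta^2/128}\to0.$$
We may therefore assume that none does.

Let $\widetilde\pi_a=n_a/n$ and $\widetilde\psi=(\widetilde\pi,\widehat\mu,T^\star)$. In cluster $a$, the profiles of $\widetilde\psi$ and $\widehat\psi$ differ only on the disjoint intervals $I_{a\ell}$ between $T^\star_{a\ell}$ and $\widehat T_{a\ell}$.

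On a nonempty $I_{a\ell}$, the first profile is a constant $u$ within $\Delta/8$ of the true mean there. The second is a constant $u'$ within $\Delta/8$ of the true mean of an adjacent segment. The average $y$ of the corresponding observations then satisfies $|y-u|\le\Delta/4$ and $|y-u'|\ge3\Delta/4$. These observations contribute
$$\tfrac12n_a|I_{a\ell}|\,\big[(y-u')^2-(y-u)^2\big]\ge\tfrac14n_a|I_{a\ell}|\Delta^2$$
to $\mathcal C(\widetilde\psi)-\mathcal C(\widehat\psi)$. Applying (5) to $\widetilde\psi$ gives
$$\sum_a\widetilde\pi_a\log\frac{\widetilde\pi_a}{\widehat\pi_a}+\frac{c\Delta^2}{4}\sum_{a,\ell}|\widehat T_{a\ell}-T^\star_{a\ell}|\le\frac\alpha n\to0.$$
By Pinsker's inequality, the first sum is at least $\frac12\|\widetilde\pi-\widehat\pi\|_1^2$. The second sum is a nonnegative integer. Since $\widetilde\pi\to\pi^\star$, we obtain $\widehat\pi\to\pi^\star$ in probability and $\mathbb P(\widehat T=T^\star)\to1$.

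In particular, with probability tending to one, every maximizer over $\Psi$ lies in $\Theta\times\mathcal T_{\tau_{\min}}$. On that event the two maximization problems have the same solutions. ∎

### B.2. Proof of Proposition 4

Lemma 1 holds with the same proof, with Euclidean norms in $\mathbb R^{2H}$ replacing absolute values. Let $f_k$ be the density of a curve under component $k$, and let $\mathrm{KL}$ be the Kullback–Leibler divergence. With $a=z_i^\star$, redefine
$$D_{ak}=\mathrm{KL}(f_a^\star,f_k)+\log\frac1{\pi_k},\qquad r_{ik}=\frac{\pi_kf_k(Y_i)}{f_a^\star(Y_i)},$$
$$U=\sup_\psi\max_{i,k}\Big|\log\frac{f_k(Y_i)}{f_a^\star(Y_i)}+\mathrm{KL}(f_a^\star,f_k)\Big|.$$
Then (3) holds by definition. The rest of the proof of Theorem 1 applies unchanged once we check that
$$\mathrm{KL}(f_a^\star,f_k)\ge\frac{\|m_k-m_a^\star\|^2}{4M^2}\qquad\text{and}\qquad U=o_P(d). \tag{6}$$

Consider one scalar coordinate $\mu^\star+\sqrt{v^\star}\,\xi$, where $\xi\sim\mathcal N(0,1)$. For candidate values $(\mu,v)$, put $x=v^\star/v$. The divergence for this coordinate is
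$$\frac{(\mu-\mu^\star)^2}{2v}+\frac{x-1-\log x}{2}.$$
Taylor's formula gives
$$x-1-\log x\ge\frac{(x-1)^2}{2\max(1,x)^2}\ge\frac{(v-v^\star)^2}{2M^2}.$$
Using $2v\le4M^2$ and summing over coordinates proves the first part of (6).

The centred log-likelihood ratio of the same coordinate is
$$\frac{\sqrt{v^\star}(\mu-\mu^\star)}{v}\,\xi+\frac{1-x}{2}\,(\xi^2-1).$$
Both coefficients are bounded in terms of $M$ and have at most $2L+1$ constant pieces in time. So $U$ is at most a constant times the largest, in absolute value, of at most $2Hnd^2$ interval sums of the variables $\xi$ or $\xi^2-1$.

For $|\lambda|\le1/4$, the moment generating functions $e^{\lambda^2/2}$ and $e^{-\lambda}(1-2\lambda)^{-1/2}$ of these variables are at most $e^{2\lambda^2}$. Let $0<\eta\le1$. By Markov's inequality with $\lambda=\pm\eta/4$, each interval sum exceeds $\eta d$ in absolute value with probability at most $2e^{-\eta^2d/8}$. A union bound and (C.3) give $U=o_P(d)$. ∎
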